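# A Best-of-All-Worlds Algorithm for Structured Bandits with Delayed Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm for delayed feedback that covers multi-armed, linear, contextual and graph bandits, and adapts to stochastic, corrupted and adversarial losses. Up to a constant factor, its regret is a best-of-all-worlds bound for the undelayed problem plus
$$\sigma\log N+\sqrt{\sigma\,\Gamma\log N}.$$
Here $N$ is the number of actions, $\sigma$ is the largest number of outstanding observations, and $\Gamma$ is the expected advantage of the best action of each round over the best fixed action. This term is independent of the gaps, the dimension and the feedback model. It is $O(\sigma\log N)$ for stochastic losses and $O(\sigma\log N+\sqrt{\sigma C\log N})$ under corruption $C$. Against an oblivious adversary, the same algorithm has a delay term $O(\sqrt{D\log N})$, where $D$ is the total delay. It needs no knowledge of the horizon, the delays or the regime. The guarantees hold for arbitrary delays when rounds are independent, and for adaptive adversaries when feedback arrives in order. A lower bound shows that the displayed term is optimal for every $\Gamma$.

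## 1 Introduction

The cost of a feedback delay $d$ is well understood at two extremes. With i.i.d. losses, it adds a term proportional to $d$ to the regret (Dudík et al., 2011; Joulani et al., 2013). With adversarial losses and $K$ arms, it adds $\sqrt{dT\log K}$ (Cesa-Bianchi et al., 2016; Thune et al., 2019; Zimmert and Seldin, 2020).

Best-of-both-worlds algorithms are motivated largely by the environments between these extremes. Without delays, their regret grows only with the square root of the corruption. This holds for multi-armed bandits (Zimmert and Seldin, 2021), and also for linear, contextual and graph bandits (Dann et al., 2023; Ito et al., 2024). We ask what delay costs across this whole range of environments and feedback models.

Masoudian et al. (2022) gave a best-of-both-worlds algorithm for delayed multi-armed bandits. It requires the largest delay $d_{\max}$, and its stochastic bound contains the terms $\sum_{i\ne i^*}\sigma/(\Delta_i\log K)$ and $d_{\max}K^{1/3}\log K$. Masoudian et al. (2024) removed the need to know $d_{\max}$, but kept the first of these terms. Schlisselberg et al. (2025) reduced the stochastic delay term to $\sigma$ times the average gap. Their algorithm tests whether the losses look stochastic and switches to an adversarial algorithm when a test fails. All three results concern multi-armed bandits and the two extreme regimes.

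For richer feedback, the two extremes have been treated by separate algorithms. For linear bandits, see van der Hoeven et al. (2023) and Schlisselberg et al. (2026). For contextual bandits, see Dudík et al. (2011) and Levy et al. (2025). Delay terms that shrink with the losses were obtained for experts and multi-armed bandits by György and Joulani (2021) and van der Hoeven and Cesa-Bianchi (2022). Oh (2026) studies delays together with corruption in linear dueling bandits. To our knowledge, no best-of-both-worlds bound with an additive delay term was known for linear, contextual or graph bandits. The optimal joint dependence on delay and corruption was unknown even for multi-armed bandits.

There are two obstacles. First, the analyses of Masoudian et al. keep the playing probabilities from growing by more than a constant factor while an observation is outstanding, which costs powers of $K$. Second, the usual self-bounding constraint cannot by itself give a gap-free delay term (Section 6).

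We place no limit on how far the distribution moves. The algorithm measures the movement that has occurred and sets the weight of an entropy regularizer accordingly. Our key lemma bounds the expected movement by a first-order term in the *mean* losses, plus a small multiple of costs that the undelayed analysis already pays. The contributions are as follows.

1. We prove that delay adds $O(\sigma\log N+\sqrt{\sigma\Gamma\log N})$ to the adversarial, stochastic and corrupted bounds at once, under standard conditions on the loss estimators (Theorem 1).
2. We verify these conditions for multi-armed, contextual, linear and graph bandits. In each case the regret under corruption $C$ is $O(A+\sqrt{AC})$, where $A$ is a logarithmic undelayed bound plus $\sigma\log N$ (Corollary 2).
3. We show that the delay term is optimal for every $\Gamma$, even with full information, and that $\sqrt{\sigma C\log N}$ is necessary once $C\gtrsim\sigma\log N$ (Theorem 7).

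## 2 Problem Setting

There are $N\ge2$ actions and $T\ge2$ rounds. In round $t$ the environment selects an *outcome*, which specifies a loss vector $\ell_t\in[0,1]^N$ and a feedback distribution for each action. The learner simultaneously selects $I_t$ and is charged $\ell_{t,I_t}$. The feedback for $I_t$, labelled with $t$, is delivered at the end of round $t+d_t$.

The delays are fixed before the game. The learner knows the set of possible outcomes, but not $T$ or the delays. By truncation we may assume $t+d_t\le T$. Write
$$\sigma=\max_{t\le T}|\{s<t:s+d_s\ge t\}|,\qquad D_{\bar S}=\sum_{t\notin S}d_t,\qquad \overline{Reg}_T=\max_i\mathbb E\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,i}).$$

We consider two classes of environments.

* **Independent.** The outcomes are independent, with arbitrary laws that may change over time. The delays are arbitrary. This includes i.i.d. losses and oblivious adversaries.
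* **Adaptive.** The law of each outcome may depend on everything in earlier rounds, including undelivered feedback. The sequence $t+d_t$ is non-decreasing, as it is for a fixed delay.

Let $\mu_t$ be the conditional mean of $\ell_t$ given the earlier rounds. The *switching gain* is
$$\Gamma=\min_i\mathbb E\sum_{t=1}^T\big(\mu_{t,i}-\min_j\mu_{t,j}\big).$$
It is zero for i.i.d. losses, and it never exceeds the expected total loss of the best action.

An environment has *gaps $\Delta$ with corruption $C$* if there is an action $i^*$ with $\Delta_{i^*}=0$, all other $\Delta_i$ lie in $(0,1]$, and
$$\mathbb E\sum_{t=1}^T\max_i\big(\mu_{t,i^*}+\Delta_i-\mu_{t,i}\big)\le C.\tag{1}$$
This implies $\Gamma\le C$. Suppose that i.i.d. losses $\ell^0_t$ with a unique best action are corrupted so that $\mathbb E\sum_t\|\ell_t-\ell_t^0\|_\infty\le C/2$. Then (1) holds by Jensen's inequality.

**Additional notation.** The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants only. Let $\Delta_{\min}=\min_{i\ne i^*}\Delta_i$. For $\theta\in(0,\frac12]$ and distributions $q,x$ on $[N]$, define
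$$h(x)=\frac1\theta\sum_i(x_i^{1-\theta}-x_i),\qquad H(x)=\sum_ix_i\log\frac1{x_i},\qquad \psi(q,x)=\sum_i\frac{(x_i-q_i)^2}{x_i+q_i}.$$
We have $\psi\le2$ and $\bar h:=\max h=(N^\theta-1)/\theta\ge\log N$.

## 3 Algorithm

The feedback model enters only through an *estimation scheme*. A scheme has an exponent $\theta$, a bounded continuous function $z>0$ on the open simplex, and a constant $\Lambda\ge\bar z\bar h$, where $\bar z=\max\{1,\sup z\}$.

Given $q$ in the open simplex and $a\ge9\bar z$, the scheme supplies a sampling distribution $p$ and a vector $\hat r\in\mathbb R^N$ computed from the action and its feedback. For every outcome, with $I\sim p$, we require
$$\langle q,\hat r\rangle=0,\qquad q_i^\theta\hat r_i\le a/9\quad\text{for all }i,\tag{S1}$$
$$\mathbb E\hat r_i=\langle q,\ell\rangle-\ell_i,\qquad\langle p-q,\ell\rangle\le z(q)/a,\tag{S2}$$
$$\sum_iq_i^{1+\theta}\,\mathbb E\hat r_i^2\le z(q),\qquad\sum_iq_i\,\mathbb E\hat r_i^2\le\Lambda.\tag{S3}$$
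We also require measurability, and that $\hat r$ is bounded when $(q,a)$ ranges over a compact set. Appendix D shows that the usual estimators, once centered, have these properties.

The algorithm is Follow The Regularized Leader (FTRL) with the potential
$$\Phi(R,a,b)=\max_x\{\langle x,R\rangle+a\,h(x)+b\,H(x)\},$$
where the maximum is over the simplex. Let $Q(R,a,b)$ be the maximizer, which is an interior point.

**Algorithm 1.** Initialize $R=0$, $a_0=9\bar z$ and $b=G=G^*=\Psi=0$. In round $t$:

1. Take the smallest $a_t>a_{t-1}$ such that $q_t=Q(R,a_t,b)$ satisfies
$$a_t(a_t-a_{t-1})\,h(q_t)=z(q_t).\tag{2}$$
2. Draw $I_t$ from the distribution $p_t$ supplied by the scheme at $(q_t,a_t)$.
3. Process each $s$ with $s+d_s=t$, in increasing order of $s$:
   * Set $x_s=Q(R,a_t,b)$, and compute $\hat r_s$ using the scheme at $(q_s,a_s)$.
   * Call action $i$ *stale* if $x_{s,i}>2q_{s,i}$, and *fresh* otherwise. Set $u_{s,i}=1$ for stale $i$ and $u_{s,i}=\hat r_{s,i}$ for fresh $i$.
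   * Update $R\leftarrow R+u_s$, $\;G\leftarrow G+\langle x_s,u_s\rangle$ and $\Psi\leftarrow\Psi+\psi(q_s,x_s)$.
   * Update $G^*\leftarrow\max\{G^*,G\}$ and $b\leftarrow(G^*+\Psi)/\log N$.

Equation (2) has a solution by continuity. Its left side starts at zero and tends to infinity with $a_t$, while its right side is positive and bounded.

Thus $q_s$ is the FTRL distribution when round $s$ is played, and $x_s$ is the distribution when its feedback is processed. The counters $G$ and $\Psi$ record the effect of the movement in between. Without delays, both stay at zero.

The hybrid regularizer is due to Zimmert and Seldin (2020). Rule (2) is an implicit form of the stability-penalty matching of Ito et al. (2024). Tuning by observed costs follows AdaHedge (de Rooij et al., 2014) and its delayed version (Flaspohler et al., 2021). The treatment of stale actions is related to the delay-adapted estimator of Jin et al. (2022).

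## 4 Best-of-All-Worlds Regret Bounds for Algorithm 1

For a gap vector $\Delta$, let $\Lambda_\Delta$ be any number such that $z(q)h(q)\le\Lambda_\Delta\langle q,\Delta\rangle$ for all $q$.

**Theorem 1.** *Let $\Pi=\sigma\log N+\sqrt{\sigma\Gamma\log N}$. In every independent or adaptive environment, Algorithm 1 satisfies*
$$\overline{Reg}_T\lesssim\sqrt{\Lambda T}+\Pi.$$
*If the environment has gaps $\Delta$ with corruption $C$, then also*
$$\overline{Reg}_T\lesssim\Lambda+\Lambda_\Delta\log T+\sqrt{C\Lambda_\Delta\log T}+\Pi.$$
*In independent environments, both bounds also hold with $\Pi$ replaced by*
$$\min_{S\subseteq[T]}\Big\{|S|+\sqrt{D_{\bar S}\log N}\Big\}.$$

**Corollary 2.** *The following problems have estimation schemes with parameters of the stated order.*

| Problem | $\Lambda$ | $\Lambda_\Delta$ |
|---|---|---|
| Multi-armed bandits, $N=K$ | $K$ | $\sum_{i\ne i^*}1/\Delta_i$ |
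| Contextual bandits with $K$ arms and $N\ge K$ policies | $K\log(eN/K)$ | $\Lambda/\Delta_{\min}$ |
| Linear bandits in dimension $m$ | $m\log N$ | $\Lambda/\Delta_{\min}$ |
| Undirected feedback graphs with self-loops and independence number $m$ | $m\log N$ | $\Lambda/\Delta_{\min}$ |

*In each of them, Algorithm 1 has regret $O(\sqrt{\Lambda T}+\sqrt{D\log N})$ against an oblivious adversary. Under (1), it has regret*
$$O\big(A+\sqrt{AC}\big),\qquad A=\Lambda_\Delta\log T+\sigma\log N.$$

The table is proved in Appendix D. The bounds then follow from Theorem 1, using $S=\emptyset$ and $\Gamma\le C$.

The terms that do not involve delay have the orders obtained by Zimmert and Seldin (2021) and Ito et al. (2024), apart from refinements of the arguments of the logarithms. For multi-armed bandits, the adversarial bound of Theorem 1 has the same order as the skipping bound of Zimmert and Seldin (2020).

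With full information, a term like $\Pi$ can be obtained by running $\sigma+1$ copies of an undelayed algorithm (Joulani et al., 2013). With bandit feedback, that reduction multiplies $\Lambda_\Delta\log T$ by $\sigma+1$. Theorem 1 shows that the costs of exploration and delay only add, in every regime.

## 5 Proof of Theorem 1

This section states four lemmas and derives the theorem from them. The lemmas are proved in the appendices. As in Joulani et al. (2016) and Ryabchenko et al. (2026), we follow the rounds in the order in which they are processed.

At $x=Q(R,a,b)$, define
$$w_i=\frac{x_i}{b+a(1-\theta)x_i^{-\theta}}\le\min\Big\{\frac{x_i}b,\frac{2x_i^{1+\theta}}a\Big\},\qquad W=\operatorname{diag}(w)-\frac{ww^\top}{\sum_iw_i}.\tag{3}$$
The vector $R+a\nabla h(x)+b\nabla H(x)$ is a multiple of $\mathbf 1$. Differentiating this condition along a path of parameters gives
$$\dot x=W\big(\dot R+\dot a\nabla h(x)+\dot b\nabla H(x)\big).\tag{4}$$
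The matrix $W$ is positive semidefinite and $W\mathbf 1=0$. For any vector $f$ and scalar $c$,
$$\|Wf\|_1\le2\sum_iw_i|f_i-c|,\qquad f^\top Wf\le\sum_iw_i(f_i-c)^2.\tag{5}$$

Call $\varphi(x)=\sum_i\varphi_i(x_i)$ a *test function* if each $\varphi_i$ is smooth, with $-3\le\varphi_i'\le1$ and $x_i\varphi_i''(x_i)\le2$. For $\mu\in[0,1]^N$, the function $\langle q-x,\mu\rangle$ is a test function of $x$. So is $\psi(q,x)$, because its summands satisfy
$$\varphi_i'(x_i)=1-\frac{4q_i^2}{(x_i+q_i)^2}=\frac{(x_i-q_i)(x_i+3q_i)}{(x_i+q_i)^2},\qquad x_i\varphi_i''(x_i)=\frac{8q_i^2x_i}{(x_i+q_i)^3}\le2.\tag{6}$$

**Lemma 3 (Key Lemma).** *Let $\varphi$ be a test function, let $b>0$, and let $x=Q(R,a,b)$.*

*(a) For any $u\in\mathbb R^N$, put $\mathrm{St}=\Phi(R+u,a,b)-\Phi(R,a,b)-\langle x,u\rangle$. Then*
$$\varphi(Q(R+u,a,b))-\varphi(x)\le\langle\nabla\varphi(x),Wu\rangle+\frac6b\,\mathrm{St}.$$

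*(b) For $a'\ge a$ and $b'\ge b$,*
$$\varphi(Q(R,a',b'))-\varphi(x)\le\frac4b\big(\Phi(R,a',b')-\Phi(R,a,b)\big).$$

Part (a) needs no bound on $u$. Its first term is linear in $u$, so the estimation noise cancels in expectation. Its second term is the usual FTRL stability term, divided by $b$.

Define
$$y_t=\frac{z(q_t)}{a_t},\qquad Y=\sum_ty_t,\qquad\rho_t=\langle q_t,\mu_t\rangle-\min_j\mu_{t,j},\qquad Reg^q=\max_i\mathbb E\sum_t\big(\langle q_t,\mu_t\rangle-\mu_{t,i}\big).$$
Let $Z$ be the final value of $G^*+\Psi$. The same action attains the extremum in $Reg^q$ and in $\Gamma$, so
$$\mathbb E\sum_t\rho_t=Reg^q+\Gamma.\tag{7}$$

**Lemma 4 (Decomposition).** *We have $\overline{Reg}_T\le Reg^q+\mathbb EY$ and $Reg^q\le9\Lambda+10\,\mathbb EY+4\,\mathbb EZ$.*

**Lemma 5 (Bound for $Y$).** *We have $Y\le2\sqrt{\Lambda T}$ and $Y\le1+\sqrt{\log T\sum_tz(q_t)h(q_t)}$.*

A round is *open* from the draw of its action until its processing begins. At most $\sigma$ rounds are open during any update of $R$, $a$ or $b$.

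**Lemma 6 (Bound for $Z$).** *There is an absolute constant $c_0\ge1$ with the following properties.*

*(a) Consider an independent environment and a fixed set $S\subseteq[T]$. Suppose that at most $n\ge1$ rounds outside $S$ are open during any update, and let $n_s$ be their number while $s$ is processed. For every $B\ge c_0n$,*
$$\mathbb EZ\lesssim\Lambda+\mathbb EY+B\log N+|S|+\frac1B\,\mathbb E\sum_sn_s\rho_s.$$

*(b) In an adaptive environment with $\sigma\ge1$, the same bound holds with $S=\emptyset$ and with $n$ and every $n_s$ replaced by $\sigma$.*

### 5.1 Stochastic and Corrupted Bound

Suppose $\sigma\ge1$, and apply Lemma 6 with $S=\emptyset$ and $n=\sigma$. Together with Lemma 4 and (7), it gives an absolute constant $c_1$ such that
$$Reg^q\le c_1(\Lambda+\mathbb EY+B\log N)+\frac{c_1\sigma}B(Reg^q+\Gamma).$$
Take $B=(c_0+2c_1)\sigma+\sqrt{\sigma\Gamma/\log N}$. The coefficient of $Reg^q$ on the right is then at most $1/2$, so
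$$Reg^q\lesssim\Lambda+\mathbb EY+\Pi.\tag{8}$$
If $\sigma=0$, then $x_s=q_s$ for all $s$ and $Z=0$, so (8) follows directly from Lemma 4.

**Self-bounding analysis.** Condition (1) gives $\mathbb E\sum_t\langle q_t,\Delta\rangle\le Reg^q+C$. By Lemma 5, Jensen's inequality and (8),
$$\mathbb EY\lesssim1+\sqrt{\Lambda_\Delta\log T\,(\Lambda+\mathbb EY+\Pi+C)}.$$
Solving for $\mathbb EY$, and using $\Lambda\ge\log2$, gives
$$\mathbb EY\lesssim\Lambda+\Pi+\Lambda_\Delta\log T+\sqrt{C\Lambda_\Delta\log T}.$$
Lemma 4 and (8) now yield the second bound of the theorem.

### 5.2 Adversarial Bound

Lemmas 4 and 5 and (8) give $\overline{Reg}_T\lesssim\Lambda+\sqrt{\Lambda T}+\Pi$. The term $\Lambda$ can be dropped, because $\overline{Reg}_T\le T$ and $\min\{\Lambda,T\}\le\sqrt{\Lambda T}$.

For the last claim of the theorem, fix $S_0\subseteq[T]$ and write $D_0=D_{\bar S_0}$. Put
$$n=1+\sqrt{D_0/\log N},\qquad B=c_0n,\qquad S=S_0\cup\{t:d_t>n-1\}.$$
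Then $|S|\le|S_0|+\sqrt{D_0\log N}$, and at most $n$ rounds outside $S$ are ever open together.

The sum $\sum_{s\notin S}n_s$ counts each pair $t<t'$ of rounds outside $S$ at most once, and only if $t'\le t+d_t$. Hence $\sum_sn_s\le D_0+n|S|$. Since $\rho_s\le1$ and $\log N\le\Lambda$, Lemma 6(a) gives
$$\mathbb EZ\lesssim\Lambda+\mathbb EY+|S_0|+\sqrt{D_0\log N}.$$
So (8) holds with $|S_0|+\sqrt{D_0\log N}$ in place of $\Pi$, and both bounds follow as before. ∎

## 6 Matching Lower Bound

We combine the blocking argument of Cesa-Bianchi et al. (2016) and Masoudian et al. (2022) with a hypercube construction that controls $\Gamma$.

**Theorem 7.** *Let $k=\lfloor\log_2N\rfloor$, $d\ge1$, $\gamma\ge0$ and $T\ge dk+2\gamma$. Suppose that the whole loss vector is revealed with delay $d$. For every algorithm, there is a deterministic loss sequence with $\Gamma\le\gamma$ and*
$$\overline{Reg}_T\ge\tfrac17\big(dk+\sqrt{d\gamma k}\big).$$
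*After round $dk+2\gamma$, this sequence gives loss $0$ to one fixed action and loss $1$ to all others.*

*Proof.* Label $2^k$ of the actions by $\{0,1\}^k$, and give any others loss 1 throughout. Let $L=2\lfloor\gamma/(dk)\rfloor+1$. Split the first $dkL\le dk+2\gamma$ rounds into $k$ phases, each consisting of $L$ blocks of length $d$.

Draw an independent fair bit for each block. In a block of phase $j$, an action has loss 0 if its $j$-th bit equals the block's bit, and loss 1 otherwise. Let $i^*$ be the action whose $j$-th bit is the majority bit of phase $j$, for every $j$. After the last phase, give loss 0 to $i^*$ and loss 1 to all other actions.

The total loss of $i^*$ is at most $dk(L-1)/2\le\gamma$, so every realization has $\Gamma\le\gamma$.

No feedback from a block arrives before the block ends. The learner's expected loss is therefore at least $dkL/2$. The expected loss of $i^*$ is $dk(L-\mathbb E|V|)/2$, where $V$ is a sum of $L$ independent signs. Hölder's inequality gives
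$$\mathbb E|V|\ge(\mathbb EV^2)^{3/2}/(\mathbb EV^4)^{1/2}\ge\sqrt{L/3}.$$
Thus some realization has regret at least $dk\sqrt{L/12}$. The claim follows from $L\ge\max\{1,\gamma/(dk)\}$. ∎

**Corruption.** For $6dk\le C\le T$, take $\gamma=C/6$. The sequence then satisfies (1) with unit gaps and forces regret $\Omega(\sqrt{dC\log N})$. For $d\gg\Lambda_\Delta\log T$, this dominates the undelayed terms of Corollary 2, so the delay term cannot be reduced.

**The self-bounding constraint is insufficient.** Stop the construction at $T=dkL$ and put $\delta=1/\sqrt{12L}$. The regret is at least $\delta T$. Hence the constraint $\overline{Reg}_T\ge\delta\sum_t\mathbb P(I_t\ne i^*)$ of Zimmert and Seldin (2021) holds with no corruption. Yet the regret is at least $dk/(12\delta)$. Any analysis that uses only this constraint must therefore divide the delay by the gap. We avoid this through (7), which compares the learner with the best action of each round.

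## 7 Discussion

One quantity, the switching gain, determines the worst-case cost of delay from the stochastic regime to the adversarial one. The cost is the same for all the feedback models above.

Several questions remain open. Although $\sigma\log N$ is optimal over environments with $\Gamma=0$, it is not optimal over the smaller class of i.i.d. environments. There the delay terms of Schlisselberg et al. (2025, 2026) have no factor $\log N$. For adaptive adversaries with out-of-order arrivals, buffering the feedback gives our bounds with $d_{\max}$ in place of $\sigma$, and we do not know whether $\sigma$ suffices. Finally, our logarithmic bounds assume a unique best action, and the algorithm stores a weight for every action.

## Appendix A: Proofs of the Lemmas for Algorithm 1

### A.1 Processing One Observation

The processing order is deterministic. Let $\mathcal F_s$ be generated by the outcomes, actions and feedback of the rounds processed before $s$, and write $\mathbb E_s=\mathbb E[\,\cdot\mid\mathcal F_s]$. Every value of $(R,a,b)$ computed before $s$ is processed is $\mathcal F_s$-measurable. Hence so are $x_s$ and the distributions $q_t$ of all rounds played by then.

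Given $\mathcal F_s$, the action $I_s$ has law $p_s$ and is independent of the outcome of round $s$, and $\mathbb E_s\ell_s=\mu_s$. In an adaptive environment, this holds because $\mathcal F_s$ is the history of rounds $1,\dots,s-1$. In an independent environment, generate each round from its own independent seed. By induction, the data of the rounds processed before $s$ depend only on the seeds of those rounds, which proves the claim.

All random variables below are bounded. Indeed, $h(Q(R,a,b))=\partial_a\Phi$ is positive and non-decreasing in $a$, so (2) keeps $a_t$ bounded when the preceding state lies in a compact set. Induction over the updates then keeps the state in a deterministic compact set.

Let $a\ge a_s$, $W_s$ and $\mathrm{St}_s$ be the Tsallis weight, the matrix (3) and the stability term when $u_s$ is added to $R$. Put
$$\psi_s=\psi(q_s,x_s),\qquad g_s=\langle q_s-x_s,\mu_s\rangle,\qquad v_s=\frac1a\sum_ix_{s,i}^{1+\theta}u_{s,i}^2,\qquad\bar u_s=\mathbb E_su_s.$$

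**Lemma 8.** *For every round $s$:*

*(i) $\mathrm{St}_s\le3v_s$, $\;u_s^\top W_su_s\le2v_s$, and $\mathbb E_sv_s\le3y_s+\psi_s$.*

*(ii) $\mathbb E_s\langle x_s,u_s\rangle\le g_s+12\psi_s$, and $\operatorname{Var}(\langle x_s,u_s\rangle\mid\mathcal F_s)\le3\Lambda\psi_s$.*

*(iii) For all $i$, we have $\bar u_{s,i}\ge\langle q_s,\mu_s\rangle-\mu_{s,i}$ and $|\bar u_{s,i}-\rho_s|\le1$. Moreover, $\sum_ix_{s,i}|\bar u_{s,i}-\rho_s|\le2\rho_s+6\psi_s$.*

*Proof.* We omit the index $s$ on vectors. A stale action satisfies $(x_i-q_i)^2/(x_i+q_i)\ge x_i/6$. Hence
$$\sum_{i\text{ stale}}x_i\le6\psi_s.\tag{9}$$

(i) Every action satisfies $x_i^\theta u_i\le a/6$. For fresh actions this follows from (S1) and $\sqrt2/9<1/6$. For stale actions it follows from $a\ge9$.

By optimality of $x$, the term $\mathrm{St}_s$ is the maximum over $x'$ in the simplex of $\langle x'-x,u\rangle$ minus the Bregman divergence of $-ah-bH$ between $x'$ and $x$. Drop the divergence of $-bH$, and maximize over each $x_i'\ge0$ separately. On $(0,2x_i]$, the second derivative of the $i$-th summand of $-ah$ is at least
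$$a(1-\theta)(2x_i)^{-1-\theta}\ge a\,x_i^{-1-\theta}/6.$$
The concave objective therefore has non-positive derivative at $2x_i$, so its maximum lies in $[0,2x_i]$. That maximum is at most
$$\sup_{\delta\in\mathbb R}\Big\{\delta u_i-\frac a{12}x_i^{-1-\theta}\delta^2\Big\}=\frac{3x_i^{1+\theta}u_i^2}a.$$
This proves the first claim. The second follows from (3) and (5). For the third, fresh actions contribute at most $2^{3/2}z(q_s)/a_s\le3y_s$ by (S3). Stale actions contribute at most $6\psi_s/9$ by (9).

(ii) Replacing $\hat r_i$ by 1 raises its mean by at most 2. The bound on the mean thus follows from (S2) and (9). Since $\langle q,\hat r\rangle=0$,
$$\langle x,u\rangle=\sum_{i\text{ stale}}x_i+\sum_if_i\hat r_i,\qquad f_i=x_i\mathbb 1\{i\text{ fresh}\}-q_i.$$
We have $f_i^2/q_i\le3(x_i-q_i)^2/(x_i+q_i)$. For fresh $i$ this uses $x_i+q_i\le3q_i$, and for stale $i$ it uses $q_i\le x_i/2$. By Cauchy–Schwarz and (S3), $\mathbb E_s(\sum_if_i\hat r_i)^2\le3\Lambda\psi_s$.

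(iii) A fresh action has $\bar u_i=\langle q,\mu\rangle-\mu_i=\rho_s-(\mu_i-\min_j\mu_j)$, and a stale action has $\bar u_i=1$. This gives the first two claims. In the last sum, fresh actions contribute at most $2\rho_s$ because $x_i\le2q_i$. Stale actions contribute at most $6\psi_s$. ∎

Summing the last claim of (i) gives
$$\mathbb E\sum_sv_s\le3\,\mathbb EY+\mathbb E\Psi.\tag{10}$$
Here and below, $\Psi$ and $G^*$ denote final values.

### A.2 Proof of Lemma 4

The first claim follows from (S2).

For the second, follow the potential, which starts at $a_0\bar h\le9\Lambda$. Raising $a$ in round $t$ adds at most $(a_t-a_{t-1})h(q_t)=y_t$. Since $H\le\log N$ and the final value of $b$ is $Z/\log N$,
$$\text{the total increase of $\Phi$ from raising $a$ and $b$ is at most }Y+Z.\tag{11}$$
The updates of $R$ add $\sum_s(\langle x_s,u_s\rangle+\mathrm{St}_s)\le G^*+3\sum_sv_s$. The final potential is at least $\sum_su_{s,i}$ for every $i$. Take expectations and apply Lemma 8(iii) and (10). ∎

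### A.3 Proof of Lemma 5

Bounds of this type are due to Ito et al. (2024), and we include a short proof. Write $z_t=z(q_t)$ and $h_t=h(q_t)$. By (2), $a_t^2-a_{t-1}^2\ge z_t/\bar h$. Therefore
$$Y\le\sqrt{\bar h}\sum_t\frac{z_t}{\sqrt{z_1+\dots+z_t}}\le2\sqrt{\bar h\bar zT}\le2\sqrt{\Lambda T}.$$
Rule (2) also gives
$$y_t^2=z_th_t\frac{a_t-a_{t-1}}{a_t}\le z_th_t\log\frac{a_t}{a_{t-1}}.$$
By Cauchy–Schwarz, the rounds with $a_t\le a_0T$ contribute at most $\sqrt{\log T\sum_tz_th_t}$ to $Y$. Every other round has $y_t\le1/T$. ∎

## Appendix B: Proof of the Key Lemma

**Moving $R$.** Let $x(\tau)=Q(R+\tau u,a,b)$ for $\tau\in[0,1]$. By (4),
$$\dot x_i=w_i(u_i-c),\qquad c=c(\tau)=\frac{\sum_iw_iu_i}{\sum_iw_i}.$$
The second derivative of $\Phi$ along this path is $E(\tau)=\sum_iw_i(u_i-c)^2$. Hence $\mathrm{St}=\int_0^1(1-\tau)E(\tau)\,d\tau$.

Regard $w_i$ as a function of $x_i$, and put $\alpha_i=a(1-\theta)x_i^{-\theta}$. Its derivative is
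$$w_i'=\frac{b+(1+\theta)\alpha_i}{(b+\alpha_i)^2}\in[0,1/b].$$
Differentiating $\dot x_i$ gives $\ddot x_i=w_i'w_i(u_i-c)^2-w_i\dot c$. Since $\sum_i\ddot x_i=0$, the two terms have the same sum over $i$, and each has a constant sign. Thus $\|\ddot x\|_1\le2E/b$. In addition, (3) gives $\sum_i\dot x_i^2/x_i\le E/b$.

Using $\sum_i\ddot x_i=0$ and $|\varphi_i'+1|\le2$, we obtain
$$\frac{d^2}{d\tau^2}\varphi(x(\tau))=\sum_i\varphi_i''\dot x_i^2+\sum_i(\varphi_i'+1)\ddot x_i\le\frac{2E}b+\frac{4E}b.$$
Taylor's formula with integral remainder proves (a).

**Moving $a$ and $b$.** Follow the segment from $(a,b)$ to $(a',b')$. Along it, $w_i\le x_i/b$, where $b$ is the initial value. Up to multiples of $\mathbf 1$, the gradients of $h$ and $H$ have the non-negative coordinates $(1-\theta)(x_i^{-\theta}-1)/\theta$ and $\log(1/x_i)$. Their averages under $x$ are $(1-\theta)h(x)$ and $H(x)$. By (4) and (5),
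$$\|\dot x\|_1\le\frac2b\big(\dot a\,h(x)+\dot b\,H(x)\big)=\frac2b\dot\Phi.$$
Since $\frac{d}{d\tau}\varphi(x)=\langle\nabla\varphi+\mathbf 1,\dot x\rangle\le2\|\dot x\|_1$, integration proves (b). ∎

## Appendix C: Proof of Lemma 6

Put $\lambda=n/B\le1/c_0$. None of the constants hidden below depends on $c_0$.

### C.1 Reduction to Rounds Played with $b\ge B$

Call a round *early* if $b<B$ when its processing ends. The early rounds form a prefix of the processing order. At the end of this prefix, both counters that determine $b$ are below $B\log N$.

Call a round *tracked* if it lies outside $S$ and $b\ge B$ when its action is drawn. Tracked rounds are not early.

Consider a round outside $S$ that is neither early nor tracked. It is either the first non-early round to be processed, or it is open while that round is processed. So at most $|S|+n+1$ rounds are neither early nor tracked.

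Let $\Psi'$ be the sum of $\psi_t$ over tracked rounds. Let $J$ be the largest partial sum of $g_t$ over tracked rounds in processing order, including the empty sum. Let $M^*$ be the largest absolute value of the martingale with increments $\langle x_s,u_s\rangle-\mathbb E_s\langle x_s,u_s\rangle$. Using $\psi_s\le2$, $g_s\le1$ and Lemma 8(ii),
$$\Psi\le B\log N+2(|S|+n+1)+\Psi',$$
$$G^*\le B\log N+(|S|+n+1)+J+12\Psi+2M^*.$$
Doob's $L^2$ inequality and Lemma 8(ii) give $\mathbb EM^*\le2\sqrt{3\Lambda\,\mathbb E\Psi}\le3\Lambda+\mathbb E\Psi$. Since $n+1\lesssim B\log N$,
$$\mathbb EZ\lesssim\Lambda+B\log N+|S|+\mathbb E\Psi'+\mathbb EJ.\tag{12}$$

### C.2 Independent Environments

We bound $\Psi'$ and $J$ by the same argument. For $\Psi'$, take $\varphi_t(x)=\psi(q_t,x)$. For $J$, take $\varphi_t(x)=\langle q_t-x,\mu_t\rangle$. In both cases, $\varphi_t$ is a test function with $\varphi_t(q_t)=0$ and $\varphi_t\ge-1$.

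Consider the running quantity
$$\sum_{t\text{ tracked, no longer open}}\varphi_t(x_t)\;+\sum_{t\text{ tracked, open}}\varphi_t\big(Q(R,a,b)\big).$$
It starts at zero, and it does not change when a round opens or closes. Its second sum is at least $-n$. Whenever that sum is non-empty, we have $b\ge B$.

Let $U_s$ be the sum of $\nabla\varphi_t(x_s)$ over the tracked rounds $t$ that are open while $s$ is processed. By Lemma 3, Lemma 8(i) and (11), every partial sum of $\varphi_t(x_t)$ over tracked rounds is at most
$$n+4\lambda(Y+Z)+18\lambda\sum_sv_s+\max_{\mathcal P}\sum_{s\in\mathcal P}\langle U_s,W_su_s\rangle,\tag{13}$$
where $\mathcal P$ ranges over prefixes of the processing order.

The vector $U_s$ is $\mathcal F_s$-measurable, because the means $\mu_t$ are deterministic. It satisfies $\|U_s\|_\infty\le3n_s$. By (3), (5) and Lemma 8(iii),
$$|\mathbb E_s\langle U_s,W_su_s\rangle|\le3n_s\|W_s\bar u_s\|_1\le\frac{6n_s}B(2\rho_s+6\psi_s)$$
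whenever $U_s\ne0$, and the left side is zero otherwise. By Cauchy–Schwarz and Lemma 8(i),
$$\langle U_s,W_su_s\rangle^2\le(U_s^\top W_sU_s)(u_s^\top W_su_s)\le\frac{9n^2}B\cdot2v_s=18\lambda^2Bv_s.$$
Doob's inequality bounds the expected maximum of the martingale part of the last term in (13) by
$$2\lambda\sqrt{18B\,\mathbb E\sum_sv_s}\lesssim n+\lambda\,\mathbb E\sum_sv_s.$$
Taking expectations in (13) and using (10), we obtain
$$\mathbb E\Psi'+\mathbb EJ\lesssim n+\lambda\,\mathbb E(Y+Z)+\frac1B\,\mathbb E\sum_sn_s\rho_s.$$
Substitute this into (12). For sufficiently large $c_0$, the coefficient of $\mathbb EZ$ on the right is at most $1/2$. This proves (a).

### C.3 Adaptive Environments

Here $n=\sigma$. The mean of an open round need not be $\mathcal F_s$-measurable, so we bound $J$ through a sharper estimate of $\Psi'$. Write $P=\mathbb E\sum_s\rho_s$.

Fix a tracked round $t$, and let $X$ be the current value of $\varphi_t=\psi(q_t,\cdot)$ at $Q(R,a,b)$. Suppose that $s$ is processed while $t$ is open. Then $q_t$ and the event that $t$ is tracked are $\mathcal F_s$-measurable. By (6), $\sum_ix_{s,i}(\partial_i\varphi_t(x_s))^2\le9X$. Hence (3), (5) and Lemma 8(iii) give
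$$\langle\nabla\varphi_t(x_s),W_s\bar u_s\rangle\le\frac3B\sqrt{X(2\rho_s+6\psi_s)}\le\frac X\sigma+\frac{9\sigma}{4B^2}(2\rho_s+6\psi_s).$$
By Lemma 3(a), the value $X^+$ just after $u_s$ is added to $R$ satisfies
$$\mathbb E_sX^+\le\Big(1+\frac1\sigma\Big)X+\frac{9\sigma}{4B^2}(2\rho_s+6\psi_s)+\frac{18}B\,\mathbb E_sv_s.$$
By Lemma 3(b), raising $a$ or $b$ increases $X$ by at most $4/B$ times the increase of $\Phi$.

Feedback arrives in order, so at most $\sigma$ rounds are processed while $t$ is open. Iterating these inequalities from $X=0$ therefore multiplies each additive term by at most $(1+1/\sigma)^\sigma\le e$. Each update affects at most $\sigma$ open rounds. Summing over $t$, and using (10) and (11), gives
$$\mathbb E\Psi'\lesssim\lambda\,\mathbb E(Y+Z)+\lambda^2P.\tag{14}$$

Next, let $\nu_i=\mu_{t,i}-\min_j\mu_{t,j}\in[0,1]$. By Cauchy–Schwarz,
$$g_t\le\sum_{i:\,q_{t,i}>x_{t,i}}\frac{q_{t,i}-x_{t,i}}{\sqrt{q_{t,i}+x_{t,i}}}\,\sqrt{2q_{t,i}}\;\nu_i\le\sqrt{2\psi_t\rho_t}.$$
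Another application of Cauchy–Schwarz, followed by (14), gives for every $\varepsilon\in(0,1]$
$$\mathbb EJ\le\sqrt{2P\,\mathbb E\Psi'}\lesssim\sqrt{\lambda P\,\mathbb E(Y+Z)}+\lambda P\lesssim\varepsilon\,\mathbb E(Y+Z)+\frac{\lambda P}\varepsilon.$$
Substitute this and (14) into (12). Choose the absolute constants $\varepsilon$ and $1/c_0$ so small that the coefficient of $\mathbb EZ$ on the right is at most $1/2$. This proves (b). ∎

## Appendix D: Estimation Schemes

Let $j$ maximize $q_j$, and put $\bar q=1-q_j$. Then $q_i\le\bar q$ for $i\ne j$. By concavity of $x^{1-\theta}$ and the choice of $j$,
$$h(q)\le\frac1\theta\sum_{i\ne j}q_i^{1-\theta}\le\frac{N^\theta\bar q^{1-\theta}}\theta,\qquad\bar q\le1-q_{i^*}\le\frac{\langle q,\Delta\rangle}{\Delta_{\min}}.\tag{15}$$

### D.1 Multi-Armed and Contextual Bandits

The actions are policies that map contexts to $K$ arms. The feedback is the context and the loss of the chosen arm. Write $i\sim i'$ if the two policies agree on the context, and let $P_i=\sum_{i'\sim i}q_{i'}$. Take $p=q$ and
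$$\hat r_i=\ell_I\Big(1-\frac{\mathbb 1\{I\sim i\}}{P_i}\Big).$$
Direct computation gives $\langle q,\hat r\rangle=0$, $\hat r_i\le1$ and $\mathbb E\hat r_i=\langle q,\ell\rangle-\ell_i$. Thus (S1) and (S2) hold. Also $\mathbb E\hat r_i^2\le(1-P_i)/P_i$, which gives $\sum_iq_i\mathbb E\hat r_i^2\le K$.

For multi-armed bandits, $P_i=q_i$. Take $\theta=1/2$. Then
$$\sum_iq_i^{3/2}\,\mathbb E\hat r_i^2\le\sum_i\sqrt{q_i}(1-q_i)\le h(q).$$
So $z=h$ and $\Lambda=4K$ are valid. Since $h(q)\le2\sum_{i\ne i^*}\sqrt{q_i}$, Cauchy–Schwarz allows $\Lambda_\Delta=4\sum_{i\ne i^*}1/\Delta_i$.

For general policies, let $\beta_k$ be the mass of the policies other than $j$ that choose arm $k$. Then
$$\sum_iq_i^{1+\theta}\,\mathbb E\hat r_i^2\le\bar q+\sum_{k=1}^K\beta_k^\theta\le2K^{1-\theta}\bar q^\theta=:z(q).$$
Take $\theta=1/(2+\log(N/K))$. By (15), the values $\Lambda=2eK/\theta$ and $\Lambda_\Delta=\Lambda/\Delta_{\min}$ are valid.

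### D.2 Estimators with Forced Exploration

Suppose that for every $q$ and $\epsilon\in(0,1/2]$ there are a distribution $p$ and an unbiased estimate $\hat\ell$ of $\ell$ with
$$\langle p-q,\ell\rangle\le\epsilon,\qquad|\hat\ell_i|\le m/\epsilon,\qquad\sum_iq_i\,\mathbb E\hat\ell_i^2\le2m,\tag{16}$$
where $m\ge1$. These are the usual hypotheses in the analysis of exponential weights. Take
$$\theta=\frac1{2+\log N},\qquad z(q)=18m\,\bar q^\theta,\qquad\epsilon=\frac{z(q)}a,\qquad\hat r_i=\langle q,\hat\ell\rangle-\hat\ell_i.$$
Then $\epsilon\le1/9$, $\langle q,\hat r\rangle=0$, and (S2) holds. Every action satisfies $|\hat r_i|\le2(1-q_i)m/\epsilon$ and $q_i^\theta(1-q_i)\le\bar q^\theta$. Together these give (S1).

Let $V=\sum_iq_i\hat r_i^2\le\sum_iq_i\hat\ell_i^2$, so that $\mathbb EV\le2m$. From $\langle q,\hat r\rangle=0$ and Cauchy–Schwarz,
$$q_j^2\hat r_j^2\le\bar q\,(V-q_j\hat r_j^2),\qquad\text{that is,}\qquad q_j\hat r_j^2\le\bar qV.$$
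Therefore $\sum_iq_i^{1+\theta}\hat r_i^2\le2\bar q^\theta V$, which gives (S3). By (15), we may take $\Lambda=18em/\theta$ and $\Lambda_\Delta=\Lambda/\Delta_{\min}$.

It remains to verify (16). In both cases below, $p=(1-\epsilon)q+\epsilon\pi$ for a fixed distribution $\pi$. Hence $\langle p-q,\ell\rangle\le\epsilon$ and $q\le2p$.

**Linear bandits.** The actions are vectors $\xi_i$ spanning $\mathbb R^m$, and $\ell_i$ is linear in $\xi_i$. The feedback is a number $f\in[-1,1]$ with mean $\ell_I$. By the theorem of Kiefer and Wolfowitz (1960), some $\pi$ satisfies
$$\xi_i^\top\Big(\sum_k\pi_k\xi_k\xi_k^\top\Big)^{-1}\xi_i\le m\quad\text{for all }i.$$
Let $\Sigma=\sum_kp_k\xi_k\xi_k^\top$ and $\hat\ell_i=\xi_i^\top\Sigma^{-1}\xi_If$. This estimate is unbiased, and Cauchy–Schwarz gives $|\hat\ell_i|\le m/\epsilon$. Finally,
$$\sum_iq_i\,\mathbb E\hat\ell_i^2\le2\sum_ip_i\,\xi_i^\top\Sigma^{-1}\xi_i=2m.$$

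**Feedback graphs.** Playing an action reveals the losses in its closed neighborhood. Let $\pi$ be uniform on a maximal independent set, which is dominating and has at most $m$ vertices. The probability $P_i$ of observing $i$ is then at least $\epsilon/m$. The estimate $\hat\ell_i=\ell_i\mathbb 1\{i\text{ observed}\}/P_i$ is unbiased and at most $m/\epsilon$, and
$$\sum_iq_i\,\mathbb E\hat\ell_i^2\le2\sum_i\frac{p_i}{P_i}\le2m.$$
The last inequality is due to Mannor and Shamir (2011). To verify it, give each vertex $i$ an independent exponential clock of rate $p_i$. The vertices that ring first in their own closed neighborhoods form an independent set, whose expected size is $\sum_ip_i/P_i$. ∎
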